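\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{natbib}

\title{\textbf{A Short Proof that Anchor-proof\\ Approval-based Rules Are Constant}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\theoremstyle{definition}
\newtheorem{teo}{Theorem}
\newtheorem{propi}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{myrem}{Remark}
\newtheorem{myex}{Example}
\newenvironment{exa}{\begin{myex}}{\hfill$\vartriangle$\end{myex}}
\newenvironment{remark}{\begin{myrem}}{\hfill$\vartriangle$\end{myrem}}
\newcommand{\prof}[1]{\boldsymbol{#1}}
\newcommand{\ACC}{\mathit{ACC}}

\begin{document}

\maketitle

\begin{abstract}
In the anchoring model of Fioravanti and Terzopoulou, a voter reads a list of alternatives and approves each acceptable one that improves on those before it. A voting rule is anchor-proof if reordering the voters' lists never changes the winners. Their main theorem, proved through a pivotal voter, says that an anchor-proof rule on non-empty approval ballots is constant.

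We give a direct proof in a few lines: for suitable preferences, exchanging two blocks in each voter's list turns any given ballots into ballots that approve everything. The same construction recovers the two known refinements, to voters who accept all alternatives and to a single biased voter who is pivotal. We also show that, when preferences are unrestricted, invariance between one common list and its reverse already forces a rule to be constant.
\end{abstract}

\section{Introduction}

What people see first affects how they judge what comes next \citep{tk1974}. \citet{ft2026a} bring this \emph{anchoring bias} into approval voting, and prove that a rule can be immune to it only by ignoring the ballots altogether. Their theorem assumes nothing else about the rule. The aim of this note is to give it a simpler proof, whose idea is visible in Example~\ref{ex:swap}.

\begin{exa}\label{ex:swap}
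Three citizens vote on projects $a$, $b$, and $c$. Each finds all the projects acceptable, but approves a project only when it is the best she has seen so far. Table~\ref{tab:swap} gives two lists for each citizen. The first lists produce the ballots $\{a\}$, $\{a,b\}$, and $\{a,c\}$. Exchanging the blocks on the two sides of the bar makes every list run from worst to best, and then everyone approves everything.

\begin{table}[!ht]
\centering
\begin{tabular}{cccccc}
\toprule
voter & best to worst & first list & ballot & second list & ballot\\
\midrule
1 & $a,b,c$ & $a \mid c,b$ & $\{a\}$ & $c,b \mid a$ & $\{a,b,c\}$\\
2 & $b,a,c$ & $a,b \mid c$ & $\{a,b\}$ & $c \mid a,b$ & $\{a,b,c\}$\\
3 & $c,a,b$ & $a,c \mid b$ & $\{a,c\}$ & $b \mid a,c$ & $\{a,b,c\}$\\
\bottomrule
\end{tabular}
\caption{Exchanging two blocks fills every ballot.}
\label{tab:swap}
\end{table}

A rule that is immune to the order of presentation must therefore return the same winners for the first three ballots as for three full ballots. As we will see, any three non-empty ballots could have been used instead.
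\end{exa}

\paragraph{Our Contribution.}
We prove the impossibility theorem (Theorem~\ref{thm:main}) by showing that an anchor-proof rule $F$ over a set of alternatives $X$ satisfies
\[F(A_1,\ldots,A_n)=F(X,\ldots,X)\]
for all non-empty ballots $A_1,\ldots,A_n$. This takes one explicit preference profile and one application of anchor-proofness. No lemma, case distinction, or iteration over voters is needed. The profile is tolerant, meaning that every voter accepts every alternative, so the proof covers that restricted domain too. The version with a single biased voter who is pivotal follows from the same construction (Corollary~\ref{cor:one}).

As a complement, we show that on the unrestricted preference domain the theorem does not depend on personalized orders. One list shown to all voters, together with its reverse, is enough (Proposition~\ref{prop:common}).

\paragraph{Related Literature.}
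The model, the theorem, and its two refinements are due to \citet[Section~3.1]{ft2026a}, who build on the rankings with acceptability thresholds of \citet{bs2009}. Theirs is the only earlier proof that we know of. It has three stages. Ballots are first replaced one at a time to find a pivotal voter. A case distinction, using the union of two ballots, then shows that this voter can change the outcome by moving between two ballots that intersect. Finally, a general observation about which ballots can be induced (their Remark~1) supplies suitable preferences and orders. Our proof drops the first two stages. Of the third it needs only the case where one ballot is $X$, which we verify directly.

The ingredients that we keep also appear in their work. The proof of their Theorem~2 compares the outcomes at a fixed tolerant profile with $F(X,\ldots,X)$, in order to contradict two unanimity axioms, and their Remark~1 implies that a tolerant voter can be led to any non-empty ballot. Our observation is that these two facts alone yield the main theorem, and that one exchange of blocks establishes both.

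A companion paper \citep{ft2026b} shows that a rule on \emph{ranked} ballots is anchor-proof exactly when it depends only on the top of each ballot. Its proof, like ours, places a ballot at the top of a ranking and changes all the voters' orders at once. It shrinks the ballots to singletons, however, so the profile it reaches depends on the profile it started from. For approval ballots a further step would be needed to link the different profiles of singletons. Enlarging the ballots avoids that step. We do use the shrinking idea for Proposition~\ref{prop:common}.

\paragraph{Roadmap.}
Section~\ref{sec:model} recalls the definitions, Section~\ref{sec:anchor} contains the proofs, and Section~\ref{sec:conc} closes with a question.

\section{Model}\label{sec:model}

We follow the notation of \citet{ft2026a}. There are voters $N=\{1,\ldots,n\}$ and a set $X$ of $m$ alternatives.\footnote{They assume $m>2$. Our proofs do not use this bound.} A \emph{preference} $p_i$ of voter~$i$ consists of a strict ranking of $X$ and a threshold $t_i\in\{1,\ldots,m\}$. Her $t_i$ best alternatives are \emph{acceptable} and form the set $\ACC(p_i)$. The preference is \emph{tolerant} if $\ACC(p_i)=X$, and a profile $\prof{p}=(p_1,\ldots,p_n)$ is tolerant if each $p_i$ is.

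\subsection{Anchoring Mechanism}

A \emph{presentation order} $\sigma_i$ lists every alternative once. Voter~$i$ starts with an empty ballot and reads $\sigma_i$ from left to right. She adds the current alternative to her ballot exactly when it is acceptable and she prefers it to every alternative already on the ballot. We call the result $A_{p_i,\sigma_i}$. It contains her favorite alternative, so it belongs to $A(X)=2^X\setminus\{\emptyset\}$. For a vector of orders $\prof{\sigma}=(\sigma_1,\ldots,\sigma_n)$, whose entries may differ across voters, we write
\[\prof{A_{p,\sigma}}=(A_{p_1,\sigma_1},\ldots,A_{p_n,\sigma_n}).\]

\subsection{Voting Rules and Anchor-Proofness}

An approval-based \emph{voting rule} is any function $F:A(X)^N\rightarrow 2^X$.

\begin{defn}
A voting rule $F$ is \textbf{anchor-proof for a profile} $\prof{p}$ if the outcome $F(\prof{A_{p,\sigma}})$ does not depend on $\prof{\sigma}$. It is \textbf{anchor-proof} if this holds for all~$\prof{p}$.
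\end{defn}

\section{Anchor-proofness}\label{sec:anchor}

We first prove the main theorem. We then limit the changes of order in two ways: by letting them affect only one voter, and by requiring them to be the same for all voters.

\subsection{Anchor-Proofness for All Profiles}

Constant rules are clearly anchor-proof. Theorem~\ref{thm:main} is the converse.

\begin{teo}[\citealp{ft2026a}]\label{thm:main}
If a voting rule $F$ is anchor-proof, or merely anchor-proof for all tolerant profiles, then it is constant.
\end{teo}

\begin{proof}
Take any $(A_1,\ldots,A_n)\in A(X)^N$. For each voter $i$, write $A_i$ as a list $\alpha_i$ and $X\setminus A_i$ as a (possibly empty) list $\beta_i$. Give her the tolerant preference for which the concatenation $\beta_i\alpha_i$ runs from worst to best.

Shown $\beta_i\alpha_i$, she approves all of $X$, since each alternative beats those before it. Shown $\alpha_i\beta_i$, she approves all of $\alpha_i$ for the same reason, and nothing more, since $\alpha_i$ is non-empty and everything in $\beta_i$ is worse. Anchor-proofness for this profile gives
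\[F(A_1,\ldots,A_n)=F(X,\ldots,X).\qedhere\]
\end{proof}

\begin{remark}
The proof uses the model's convention that ballots are non-empty, and the statement needs it. If $t_i=0$ were allowed, the voters casting empty ballots would be exactly those with $t_i=0$, whatever the orders. Any rule depending only on that set of voters would then be anchor-proof. Applying the construction above to the remaining voters shows that there would be no other anchor-proof rules.
\end{remark}

\subsection{A Single Biased Voter}

\citet{ft2026a} also point out that the bias of one pivotal voter suffices for the impossibility. Voter $j$ is \emph{pivotal} for $F$ if, for some ballots $\prof{A}_{-j}$ of the others, the outcome $F(\prof{A}_{-j},A_j)$ varies with $A_j$. A non-constant function of finitely many arguments depends on at least one of them, so every non-constant rule has such a voter.

\begin{coro}\label{cor:one}
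If voter $j$ is pivotal for $F$, then there is a tolerant profile at which changing the order of $j$ alone can change the outcome.
\end{coro}

\begin{proof}
Since $j$ is pivotal, there are ballots with $F(\prof{A}_{-j},A_j)\neq F(\prof{A}_{-j},X)$. Take the preferences and the orders $\alpha_i\beta_i$ constructed for $(\prof{A}_{-j},A_j)$ in the proof of Theorem~\ref{thm:main}, and exchange the two blocks for voter $j$ only.
\end{proof}

The other voters serve only to cast $\prof{A}_{-j}$. They may therefore be replaced by unbiased voters, who approve their acceptable alternatives under every order, with $\ACC(p_i)=A_i$.

\subsection{A Common Order and Its Reverse}

In many elections all voters receive the same list. Name the alternatives $1,\ldots,m$ along that list. Let $\prof{\sigma}$ show $(1,\ldots,m)$ to every voter, and let $\prof{\pi}$ show $(m,\ldots,1)$ to every voter. Proposition~1 of \citet{ft2026a} considers arbitrary pairs of distinct order vectors, for rules satisfying two unanimity axioms. For this particular pair, no axiom is needed.

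\begin{propi}\label{prop:common}
Let $\prof{\sigma}$ and $\prof{\pi}$ be as above. If $F(\prof{A_{p,\sigma}})=F(\prof{A_{p,\pi}})$ for all preference profiles $\prof{p}$, tolerant or not, then $F$ is constant.
\end{propi}

\begin{proof}
Take any $\prof{A}=(A_1,\ldots,A_n)\in A(X)^N$, and let each voter $i$ rank $A_i$ on top and accept exactly $A_i$. If within $A_i$ she prefers larger numbers, she casts $A_i$ under $\prof{\sigma}$ and $\{\max A_i\}$ under $\prof{\pi}$. If she prefers smaller numbers, she casts $A_i$ under $\prof{\pi}$ and $\{\min A_i\}$ under $\prof{\sigma}$. Taking all voters of the first kind, and then all of the second, we get
\[F(\{\max A_1\},\ldots,\{\max A_n\})=F(\prof{A})=F(\{\min A_1\},\ldots,\{\min A_n\})\]
for every $\prof{A}$. Adding alternative $1$ to a ballot preserves its maximum and makes its minimum equal to $1$. Hence
\[F(\prof{A})=F(A_1\cup\{1\},\ldots,A_n\cup\{1\})=F(\{1\},\ldots,\{1\}).\qedhere\]
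\end{proof}

Unlike Theorem~\ref{thm:main}, this result needs non-tolerant profiles when $n,m\geq 2$. Consider the non-constant rule that returns $X$ if some alternative is on every ballot, and $\{1\}$ otherwise. Tolerant voters who share a list all approve its first entry, so for them this rule always returns $X$.

\section{Conclusion}\label{sec:conc}

Anchor-proof approval-based rules are constant because any non-empty ballot may come from a voter who, under another order, would have approved everything. Proposition~\ref{prop:common} adds that, with unrestricted preferences, two fixed order vectors already force the same conclusion. It would be interesting to characterize all the sets of order vectors that do so.

\end{document}
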